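# Instance-Optimal Best-of-Both-Worlds Multi-Dueling Bandits: Exact Constants and Finite-Time Bounds under the Condorcet Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-dueling bandit with $K$ arms, the learner compares $m\ge2$ arms per round and is told only which one won. For preferences with a fixed Condorcet winner, Akash, Gajane and Singh (2026) obtain $O(\sqrt{KT})$ adversarial and $O(\sum_i\log T/\Delta_i)$ stochastic pseudo-regret with one algorithm, where $\Delta_i$ is the winner's margin over arm $i$. Is this the best stochastic rate available to a robust learner? We show that it can be improved by an unbounded factor.

Our anytime algorithm, `CertiDuel`, keeps both rates. On every stochastic instance and for every $m$, it also attains the exact optimal coefficient of $\log T$. It further satisfies a finite-time bound that can stay small when all the $\Delta_i$ are tiny. On an explicit family of instances its regret is $O(K\log T+K^2\log K)$, while the earlier algorithm suffers $\Omega(K^{2/3}T^{1/3})$. Lower bounds show that our additive term is tight up to a logarithm, and that the improvement is impossible if the learner must also withstand adaptive adversaries with no Condorcet winner.

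## 1 Introduction

Ranking and recommendation systems often learn from a user's choice among several displayed items. Multi-dueling bandits model this interaction: the learner displays $m$ arms and observes the winner. A *best-of-both-worlds* algorithm has logarithmic regret when preferences are stationary and square-root regret when an adversary controls them, without being told which case holds.

Akash et al. (2026, Theorem 4.1) give such an algorithm, `MetaDueling`, assuming that one arm $a^\star$ is a Condorcet winner in every round. Its stochastic regret is $O(H\log T)$ with $H=\sum_{i\ne a^\star}1/\Delta_i$. This is the cost of ruling out each arm by comparing it with $a^\star$. However, a loss to *any* opponent shows that an arm is not the Condorcet winner, and another opponent may be far cheaper to use (Komiyama et al., 2015). We ask whether a robust learner can collect this saving in full, and whether it can do so at moderate horizons.

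### 1.1 Contributions

1. **Exact Instance Optimality.** `CertiDuel` has $O(\sqrt{KT})$ regret against adaptive adversaries with a fixed Condorcet winner, and $O(H\log T)$ regret whenever the winner's margins stay above $\Delta_i$. On stochastic instances its regret is $(C_m^\star+o(1))\log T$, and no consistent algorithm has a smaller coefficient (Theorems 4.1 and 4.5). The ratio $H/C_m^\star$ is unbounded already for $K=4$.

2. **Finite-Time Improvement.** The same algorithm satisfies a bound that depends on the whole preference matrix and need not involve any $1/\Delta_i$ (Theorem 4.1(iii)). This separates it from `MetaDueling` by logarithmic versus polynomial regret (Corollary 4.8).

3. **Lower Bounds.** The additive term of the finite-time bound is necessary up to a logarithm (Theorem 4.6). Without the Condorcet assumption on the adaptive adversary, $\Omega(H\log T)$ regret is unavoidable on every stochastic instance (Theorem 4.7).

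### 1.2 Related work

The choice model is due to Saha and Gopalan (2018). We simulate duels by balanced multisets as in Gajane (2024) and Akash et al. (2026). Our base learner is the one-copy form of `Versatile-DB` (Saha and Gaillard, 2022), which rests on Tsallis-INF (Zimmert and Seldin, 2021). To our knowledge, $O(H\log T)$ is the best stochastic rate previously combined with $O(\sqrt{KT})$ adversarial regret, even for $m=2$. The recent framework of Wang and Ding (2026) concerns stochastic preferences only.

For stochastic duels, Komiyama et al. (2015) found the optimal constant and attained it with a known horizon. Our $C_m^\star$ is the constant of Graves and Lai (1997) for winner feedback. Dong and Ma (2023) and Wagenmaker and Foster (2023) study how to attain such constants in general stochastic models. None of these results has an adversarial guarantee. In pure exploration, Karnin (2016) first locates a strong opponent for each arm and then verifies it. Saad et al. (2026) quantify the cost of that search, and Theorem 4.6 is a regret counterpart of this phenomenon.

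Monitoring a stochastic strategy and falling back on a robust one goes back to Bubeck and Slivkins (2012) and Auer and Chiang (2016). Lee et al. (2021) combine this idea with an optimal allocation in linear bandits, losing logarithmic factors. Our tests use randomized designs (Chernoff, 1959) and e-variables from the reverse information projection (Li, 1999; Grünwald et al., 2024). What we add is a way to schedule and audit these tests that loses nothing in the leading constant and preserves the finite-time rates.

## 2 Preliminaries

Let $K,m\ge2$. Logarithms are natural, $\mathrm{kl}$ is the Bernoulli relative entropy, and $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants. We describe a preference matrix $P$ by its *gap matrix* $G=P-\frac12$, which is skew-symmetric with entries in $[-\frac12,\frac12]$.

In round $t$ the environment chooses $G_t$, possibly as a function of the past. Using fresh randomness, the learner chooses $A_t\in[K]^m$, with repetitions allowed, and observes a winning position $I_t\in[m]$.

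**Choice Model.** Position $k$ of $A$ wins with probability
$$W(k\mid A,G)=\frac{2}{m(m-1)}\sum_{l\ne k}\Big(\tfrac12+G(A(k),A(l))\Big).$$
Equivalently, a uniformly random pair of positions duels and only the winner is revealed. We call this the *hidden pair*. We write $\mathbb E_{w,G}$ for expectation under $A\sim w$ and $I\sim W(\cdot\mid A,G)$.

**Condorcet Setting.** Let $\mathcal H_i$ be the compact convex set of gap matrices $Q$ with $Q(i,j)\ge0$ for all $j$.

**Assumption 2.1 (Fixed Condorcet Winner).** There is a fixed arm $a^\star$ with $G_t\in\mathcal H_{a^\star}$ for all $t$.

This is the assumption of Akash et al. (2026). Define
$$g_G(a,A)=\frac1m\sum_{k=1}^mG(a,A(k)),\qquad R_T(a)=\sum_{t=1}^Tg_{G_t}(a,A_t),\qquad R_T^{\mathrm C}=R_T(a^\star).$$
A *stochastic instance* has $G_t=G$ for all $t$ and $\Delta_i:=G(a^\star,i)>0$ for all $i\ne a^\star$. We put $\Delta_{a^\star}=0$ and $\Delta_{\min}=\min_{i\ne a^\star}\Delta_i$.

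**Instance Complexities.** For a stochastic instance and $\rho\in[0,\frac12]$, let
$$H=\sum_{i\ne a^\star}\frac1{\Delta_i},\qquad C_\rho=\sum_{i\ne a^\star}\ \min_{j:\ G(j,i)\ge\rho,\ G(j,i)>0}\frac{\Delta_i+\Delta_j+\rho}{G(j,i)^2},$$
where $\min\emptyset=\infty$. Let $D_A(G,Q)=\mathrm{KL}\big(W(\cdot\mid A,G)\,\|\,W(\cdot\mid A,Q)\big)$. With $0\cdot\infty=0$, define
$$C_m^\star=\inf\Big\{\sum_A\nu_A\,g_G(a^\star,A):\ \nu\ge0,\ \ \sum_A\nu_AD_A(G,Q)\ge1\ \text{ for all }Q\in\bigcup_{i\ne a^\star}\mathcal H_i\Big\}.\tag{1}$$

## 3 The CertiDuel Algorithm

Under Assumption 2.1, evidence against $\mathcal H_i$ from any rounds is evidence that $i\ne a^\star$, however the preferences move. `CertiDuel` gathers such evidence at the lowest regret it can find. Once it holds $Y$ units of evidence against all rivals of an arm, it plays that arm until round $e^Y$. A robust base learner sets the pace, so estimation never costs more than the base learner's own regret bound.

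### 3.1 Algorithm Description

**Duels.** To *duel* $(x,y)$, choose $n\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$ by a fair coin. Fill the first $n$ positions with $x$ and the rest with $y$. Set $\xi=1$ if the winning position is at most $n$, and $\xi=-1$ otherwise.

The hidden pair has one position in each group with probability $\beta=\frac{2\lfloor m/2\rfloor\lceil m/2\rceil}{m(m-1)}\in[\frac12,1]$. Otherwise it is equally likely to lie in either group. Hence, as in Akash et al. (2026),
$$\mathbb E[\xi]=2\beta\,G(x,y),\qquad \mathbb E[g_G(a,A)]=\tfrac12\big(G(a,x)+G(a,y)\big).\tag{2}$$

**Base Learner.** In its $s$-th round, the base learner computes the probability vector
$$p_s=\arg\min_p\Big\{\langle p,L_{s-1}\rangle-8\sqrt s\sum_i\sqrt{p(i)}\Big\},\qquad L_0=0.$$
It duels independent $x,y\sim p_s$ and sets $L_s=L_{s-1}+f_s$, where $f_s(i)=\mathbf 1\{i=x\}\frac{1-\xi}{2p_s(i)}$. It also adds $h(p_s)/\sqrt s$ to a *meter* $B$, where
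$$h(p)=\min_a\sum_{i\ne a}\sqrt{p(i)}\le\sqrt K.$$
We write $B_T$ for the meter after round $T$ of the whole game. Always $B_T\le2\sqrt{KT}$.

**Levels and Plans.** The algorithm runs in levels $r=1,2,\dots$ with parameters
$$\rho_r=2^{-r},\qquad \ell_r=8(r+\lceil\log K\rceil),\qquad n_r=K^24^r\ell_r.$$
Note that $\ell_r\ge16$ and $4n_r\le n_{r+1}\le6n_r$. Level $r$ forms an estimate $\widehat G$. Let $\mathcal U_r$ be the set of gap matrices within $\rho_r$ of $\widehat G$ in every entry.

A *plan* consists of a candidate arm $a$, a distribution $w$ on $[K]^m$, a number $\theta\in(0,1]$, and functions $\psi_i:[K]^m\times[m]\to(0,\infty)$ for $i\ne a$, such that
$$\mathbb E_{w,Q}[\psi_i]\le1\quad\text{for all }Q\in\mathcal H_i.\tag{3}$$
At level $r$, its cost bound $c$, audit rate $\eta$, growth rate $\gamma$ and evidence $b$ are
$$c=2\rho_r+\big(\mathbb E_{A\sim w}\,g_{\widehat G}(a,A)\big)_+,\qquad \eta=\frac{\rho_r}{c}\le\frac12,$$
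$$\gamma=\min_{i\ne a}\min_{Q\in\mathcal U_r}\frac{1-\mathbb E_{w,Q}[\psi_i^{-\theta}]}{\theta},\qquad b=(1-\eta)n_r\gamma-\frac{2\ell_r}{\theta}.$$
The plan is *admissible* if $b>0$. Its *price* is then $\pi=n_rc/b$, the anticipated regret per unit of evidence.

**Blocks.** A *block* executes a plan for $n_r$ rounds, starting from $X=0$ and $M_i=1$ for $i\ne a$. Each round draws $A\sim w$ and proceeds as follows.

- With probability $1-\eta$, play $A$ and multiply each $M_i$ by $\psi_i(A,I)$.
- With probability $\eta$, *audit*: duel $(a,A(k))$ for a uniform $k\in[m]$, and add $\xi/(2\beta\eta)$ to $X$.

The block *passes* if, at its end, $\min_{i\ne a}\log M_i\ge b+\ell_r$ and $X\le2n_rc$. The audit detects an adversary that raises the cost of a plan after it has been chosen.

> **Algorithm 1: `CertiDuel`.** Input: $K,m$. Set $B=0$ and $Y(a)=0$ for all $a$. For $r=1,2,\dots$:
>
> **Stage 0: Base Play.** While $B<n_r$, play a round of the base learner. This learner is resumed at each level and never restarted.
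>
> **Stage 1: Estimation.** Duel each pair $i<j$ exactly $2\cdot4^r\ell_r$ times. Let $\widehat G(i,j)=-\widehat G(j,i)$ be the average of $\xi/(2\beta)$, clipped to $[-\frac12,\frac12]$, and let $\widehat G(i,i)=0$. Call the level *resolved* if some arm $a'$ has $\widehat G(a',i)\ge9\rho_r$ for all $i\ne a'$. Set $\kappa_r=2^r$ if it is resolved and $\kappa_r=1$ otherwise.
>
> **Stage 2: Certification.** If no plan is admissible, go to the next level. Otherwise select an admissible plan whose price is within $\rho_r$ of the infimum. Denote its candidate by $a$ and its parameters by $c_r,b_r,\pi_r$. Repeat up to $J_r=\lceil\kappa_r/c_r\rceil$ times:
> 1. Run a block. If it does not pass, go to the next level.
> 2. Add $b_r$ to $Y(a)$.
> 3. *Commit*: play $(a,\dots,a)$ as long as the current round $t$ satisfies $t\le e^{Y(a)}$.

Stage 1 lasts at most $n_r$ rounds, and $J_r\le4^r$ because $c_r\ge2\rho_r$. At each level $\widehat G$ takes finitely many values, so the selection raises no measurability issue.

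### 3.2 Key Technical Lemmas

The following lemmas are proved in Appendix A.

**Lemma 3.1 (The Meter Bounds Base Regret).** In any environment and for any arm $a$, the base rounds contribute at most $20\,\mathbb E[B_T]$ to $\mathbb E[R_T(a)]$. If $G_t(a^\star,i)\ge\Delta_i>0$ for all $t$ and $i\ne a^\star$, then $\mathbb E[B_T]\le20\log(eT)\sum_{i\ne a^\star}1/\Delta_i$.

**Lemma 3.2 (Safe Commitment).** Under Assumption 2.1, the commitment rounds contribute at most $1$ to $\mathbb E[R_T^{\mathrm C}]$.

**Lemma 3.3 (Prices).** Suppose that $\bar G\in\mathcal U_r\cap\mathcal H_{a^\star}$.

(a) Every admissible plan has candidate $a^\star$.

(b) If each $i\ne a^\star$ has an opponent $j_i$ with $d_i:=\bar G(j_i,i)\ge8\rho_r$, then a plan is selected and
$$\pi_r\le32\sum_{i\ne a^\star}\frac{\bar G(a^\star,i)+\bar G(a^\star,j_i)+8\rho_r}{d_i^2}.$$

(c) Let $\bar G=G$ be a stochastic instance and let $\varepsilon>0$. If $r$ exceeds a threshold depending only on $G$, $m$ and $\varepsilon$, then a plan is selected and $\pi_r\le C_m^\star+\varepsilon$.

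## 4 Main Results: Condorcet Setting

### 4.1 Best-of-Both-Worlds Guarantee

**Theorem 4.1 (Main Result).** Under Assumption 2.1, `CertiDuel` satisfies all of the following, for all $K,m\ge2$ and $T\ge2$.

**(i) Adversarial bound.** Against every adaptive environment, $\mathbb E[R_T^{\mathrm C}]=O(\sqrt{KT})$.

**(ii) Bound under persistent gaps.** If $G_t(a^\star,i)\ge\Delta_i>0$ for all $t$ and $i\ne a^\star$, then
$$\mathbb E[R_T^{\mathrm C}]=O\Big(\sum_{i\ne a^\star}\frac{\log T}{\Delta_i}\Big).$$

**(iii) Finite-time stochastic bound.** On every stochastic instance and for every $\rho\in(0,\frac12]$,
$$\mathbb E[R_T^{\mathrm C}]=O\Big(C_\rho\log T+\frac{K^2}{\rho^2}\log\frac K\rho\Big).$$

**(iv) Exact constant.** On every stochastic instance,
$$\lim_{T\to\infty}\frac{\mathbb E[R_T^{\mathrm C}]}{\log T}=C_m^\star.$$

*Proof Sketch.* Base play, estimation, the blocks of unresolved levels and the last block of each level together cost $O(\mathbb E[B_T])$. The remaining blocks collect at most $\log T$ units of evidence, at prices bounded by Lemma 3.3. This gives (i) and (ii). On stochastic instances blocks pass with high probability, so the algorithm leaves a level only after collecting all the evidence planned for it. This limits the number of levels, and hence the meter, which gives (iii) and (iv). Appendix B contains the complete proof.

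### 4.2 Stochastic Condorcet Setting

The next proposition, proved in Appendix C.1, relates the complexities.

**Proposition 4.2 (Size of the Constant).** Every stochastic instance satisfies
$$\frac{C_0}8\ \le\ C_2^\star=\sum_{i\ne a^\star}\min_{j:G(j,i)>0}\frac{\Delta_i+\Delta_j}{2\,\mathrm{kl}(\frac12+G(j,i),\frac12)}\ \le\ C_m^\star\ \le\ C_0\ \le\ H.\tag{4}$$
Moreover, $C_0\le C_\rho$ for all $\rho$, and $C_{\Delta_{\min}}\le2C_0$.

Let $\Gamma_i=\max_jG(j,i)$ be the largest margin by which arm $i$ loses, and let $\Gamma=\min_{i\ne a^\star}\Gamma_i$.

**Corollary 4.3 (Two Finite-Time Rates).** On every stochastic instance,
$$\mathbb E[R_T^{\mathrm C}]=O\Big(\min\Big\{C_m^\star\log T+\frac{K^2}{\Delta_{\min}^2}\log\frac K{\Delta_{\min}},\ \ \sum_{i\ne a^\star}\frac{\log T}{\Gamma_i^2}+\frac{K^2}{\Gamma^2}\log\frac K\Gamma\Big\}\Big).$$

*Proof.* Take $\rho=\Delta_{\min}$ and $\rho=\Gamma$ in Theorem 4.1(iii), and use Proposition 4.2. ∎

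**Remark 4.4 (Comparison with Prior Work).** Parts (i) and (ii) recover the two rates of Akash et al. (2026), with larger numerical constants. Their self-bounding condition refers to the sampling distributions of their own algorithm, and (ii) uses its algorithm-independent form. Parts (iii) and (iv) are the improvement.

Akash et al. call $H\log T$ instance-optimal, citing Komiyama et al. (2015). The constant in that lower bound is $C_2^\star$, which minimizes over all opponents. It has the order of $H$ when $a^\star$ is the best opponent of every arm, but it can be much smaller. They also ask whether multisets with more than two distinct arms can speed up learning. By (4), these can change the optimal coefficient by at most a factor of $8$, and (iv) captures whatever gain there is.

### 4.3 Lower Bounds

The three theorems below are proved in Appendix C. An algorithm is *consistent* if $\mathbb E[R_T^{\mathrm C}]=o(T^\alpha)$ for every $\alpha>0$ on every stochastic instance.

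**Theorem 4.5 (Stochastic Lower Bound).** Every consistent algorithm satisfies $\liminf_{T}\mathbb E[R_T^{\mathrm C}]/\log T\ge C_m^\star$ on every stochastic instance.

This is the Graves–Lai bound for our model, and we include its proof for completeness. The next result shows that the additive term in Theorem 4.1(iii) is tight in the worst case, up to its logarithm.

**Theorem 4.6 (Cost of Finding Opponents).** Let $K\ge3$, $\rho\in(0,\frac14]$, $\Lambda\ge1$ and $T\ge64\Lambda^2K^3/\rho^4$. Suppose that an algorithm has $\mathbb E[R_T^{\mathrm C}]\le\Lambda\sqrt{KT}$ whenever Assumption 2.1 holds. Then $\mathbb E[R_T^{\mathrm C}]=\Omega(K^2/\rho^2)$ on some stochastic instance with $C_\rho\le K/\rho^2$.

**Theorem 4.7 (Cost of Dropping the Condorcet Assumption).** Fix $T$ and $\sigma\ge1$. Suppose that an algorithm has $\max_a\mathbb E[R_T(a)]\le\sigma$ against every adaptive environment, including those that violate Assumption 2.1. Then on every stochastic instance
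$$\mathbb E[R_T^{\mathrm C}]\ge\min\Big\{\frac{\sigma\Delta_{\min}}2,\ \frac H{48}\log\frac{\Delta_{\min}T}{24\sigma}\Big\}.$$

`MetaDueling` with `Versatile-DB`, reading duel outcomes from the winning position, satisfies this hypothesis with $\sigma=O(\sqrt{KT})$. Indeed, by (2) and the reduction of Saha and Gaillard (2022), its expected regret against a fixed arm is $1/\beta$ times the average regret of two Tsallis-INF learners. Each has pseudo-regret $O(\sqrt{KT})$ against adaptive losses in $[0,1]$ (Zimmert and Seldin, 2021, Theorem 1). Our improvement therefore cannot be obtained by a sharper analysis of that algorithm.

For $K\ge4$, define the *cyclic instance* with margin $\varepsilon$ as follows. All $\Delta_i$ equal $\varepsilon$. The other $K-1$ arms form a directed cycle in which each beats the next with gap $\frac14$. All remaining gaps are zero. A four-arm instance of this type appears in Komiyama et al. (2015).

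**Corollary 4.8 (Separation).** Consider the cyclic instance.

(a) For fixed $\varepsilon$, the coefficient of $\log T$ is at most $32(K-1)\varepsilon$ for `CertiDuel` and at least $(K-1)/(96\varepsilon)$ for `MetaDueling` with `Versatile-DB`.

(b) If $\varepsilon=(K/T)^{1/3}$ and $T/K$ exceeds a universal constant, their regrets are $O(K\log T+K^2\log K)$ and $\Omega(K^{2/3}T^{1/3})$, respectively.

*Proof.* For (a), use $C_m^\star\le C_0\le32(K-1)\varepsilon$ and apply Theorem 4.7 with $\sigma$ proportional to $\sqrt{KT}$. For (b), apply Theorem 4.1(iii) with $\rho=\frac14$ and Theorem 4.7 with $\sigma=\varepsilon T/100$. The latter choice is allowed because $\varepsilon T=(T/K)^{1/6}\sqrt{KT}$. ∎

## 5 Discussion and Conclusion

With a fixed Condorcet winner, adversarial robustness costs nothing in the leading stochastic constant, for any subset size. The saving over $H\log T$ already appears at polynomial horizons. Theorem 4.7 explains why algorithms designed for unrestricted adversaries miss it.

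Several questions remain. Plan selection optimizes over distributions on $[K]^m$, and we make no claim of computational efficiency. Theorem 4.6 is a worst-case statement, so instances with many good opponents may allow a smaller additive term. Theorem 4.7 uses an adaptive adversary, and we do not know whether an oblivious one suffices. Our results do not address the Borda objective.

## References

- S. Akash, P. Gajane, J. Singh. Best-of-both-worlds multi-dueling bandits: Unified algorithms for stochastic and adversarial preferences under Condorcet and Borda objectives. arXiv:2603.18972, 2026.
- P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- S. Bubeck, A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
- H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
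- K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. ICLR, 2023.
- P. Gajane. Adversarial multi-dueling bandits. arXiv preprint, 2024.
- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- P. Grünwald, R. de Heide, W. Koolen. Safe testing. *J. R. Stat. Soc. B*, 2024.
- Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
- J. Komiyama, J. Honda, H. Kashima, H. Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. COLT, 2015.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang, X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML, 2021.
- J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.
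- E. M. Saad, V. Thuot, N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.
- A. Saha, P. Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. ICML, 2022; arXiv:2202.06694.
- A. Saha, A. Gopalan. Battle of bandits. UAI, 2018.
- A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. COLT, 2023.
- P. Wang, Y.-X. Ding. Tree-guided identify-then-exploit: A unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799, 2026.
- J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Proofs of the Technical Lemmas

### A.1 Proof of Lemma 3.1

This is the usual Tsallis-INF analysis. We give it because we need a pathwise form that applies to a random subsequence of rounds.

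**Step 1: Pathwise inequality.** Put $\tau_s=8\sqrt s$ and $\Phi(p)=\sum_i\sqrt{p(i)}-1$, so that $0\le\Phi\le h$. The Bregman divergence of $-\Phi$ is
$$D(q,p)=\sum_i\frac{(\sqrt{q(i)}-\sqrt{p(i)})^2}{2\sqrt{p(i)}}.$$
Let $F_s(L)=\min_p\{\langle p,L\rangle-\tau_s\Phi(p)\}$ and $\zeta_s=\max_q\{\langle p_s-q,f_s\rangle-\tau_sD(q,p_s)\}$. Since $p_s$ is an interior minimizer,
$$F_s(L_s)=F_s(L_{s-1})+\langle p_s,f_s\rangle-\zeta_s.$$
Also $F_s(L_{s-1})\ge F_{s-1}(L_{s-1})-(\tau_s-\tau_{s-1})\Phi(p_s)$, $F_0(0)=0$ and $F_n(L_n)\le L_n(a)$. Summing gives, for every $n$,
$$\sum_{s\le n}\big(\langle p_s,f_s\rangle-f_s(a)\big)\le\sum_{s\le n}\Big(\frac{8h(p_s)}{\sqrt s}+\zeta_s\Big).\tag{5}$$

**Step 2: Stability.** Drop the index $s$. Only vectors $q$ with $u:=p(x)-q(x)\ge0$ matter in $\zeta$. For these, $\langle p-q,f\rangle\le u/p(x)$ and $D(q,p)\ge u^2/(8p(x)^{3/2})$. Hence $\zeta\le2/(\tau\sqrt{p(x)})$.

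If $p(x)>\frac12$, put $v=1-p(x)$ and $z=\sqrt{v+u}-\sqrt v$. The reverse triangle inequality on the coordinates other than $x$ gives $D(q,p)\ge z^2/(2\sqrt v)$. Using $u=z^2+2z\sqrt v$ and $\tau\ge8$,
$$\zeta\le\max_z\Big\{4z\sqrt v-\frac{\tau z^2}{4\sqrt v}\Big\}=\frac{16v^{3/2}}\tau\le\frac{8h(p)}\tau.$$

Now average over $x\sim p$, and let $k$ maximize $p$. The arms other than $k$ contribute at most $2h(p)/\tau$. Arm $k$ contributes at most $8h(p)/\tau$, by the second bound if $p(k)>\frac12$, and by the first bound with $\sqrt{p(k)}\le\sqrt{1-p(k)}\le h(p)$ otherwise. So each summand on the right of (5) has conditional mean at most $10h(p_s)/\sqrt s$.

**Step 3: Regret.** By (2) and skew-symmetry, each summand on the left of (5) has conditional mean $\beta\sum_yp_s(y)G_t(a,y)$. This is $\beta$ times the conditional expected regret of that round. Whether round $t$ is a base round is determined by the past. Taking expectations in (5) and using $\beta\ge\frac12$ proves the first claim.

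For the second claim, the AM–GM inequality gives
$$\frac{h(p_s)}{\sqrt s}\le\sum_{i\ne a^\star}\Big(\frac{p_s(i)\Delta_i}{40}+\frac{10}{s\Delta_i}\Big).$$
The sum $\sum_{i\ne a^\star}p_s(i)\Delta_i$ is at most the conditional expected regret of the round. By the first claim, $\mathbb E[B_T]\le\frac12\mathbb E[B_T]+10\log(eT)\sum_{i\ne a^\star}1/\Delta_i$. Rearranging finishes the proof. ∎

### A.2 Proof of Lemma 3.2

Consider a block with candidate $a\ne a^\star$. The matrix $G_t\in\mathcal H_{a^\star}$ is fixed before the randomization of round $t$. By (3), $M_{a^\star}$ is therefore a nonnegative supermartingale starting at $1$. By Markov's inequality, the block passes with conditional probability at most $e^{-b_r-\ell_r}$. Hence $\exp(b_r\mathbf 1\{\text{pass}\})$ has conditional mean at most $1+e^{-\ell_r}$.

Let $V$ be the total evidence ever credited to arms other than $a^\star$. Level $r$ has at most $4^r$ blocks, so iterated conditioning and monotone convergence give
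$$\mathbb E[e^V]\le\prod_{r\ge1}(1+e^{-\ell_r})^{4^r}\le2.$$
A commitment to a wrong arm in round $t$ requires $t\le e^V$ and costs at most $\frac12$. A commitment to $a^\star$ costs nothing. ∎

### A.3 Proof of Lemma 3.3

**Part (a).** If $a\ne a^\star$, then (3) and Jensen's inequality give $\mathbb E_{w,\bar G}[\psi_{a^\star}^{-\theta}]\ge1$. Thus $\gamma\le0$ and $b<0$.

**Part (b).** Let $N=\sum_{i\ne a^\star}d_i^{-2}$. Then $N\le(K-1)/(64\rho_r^2)$, so $n_r/N\ge256\ell_r$.

Take $a=a^\star$ and $\theta=1$. Let $w$ pick $i\ne a^\star$ with probability $d_i^{-2}/N$ and build the tuple for the duel $(j_i,i)$. The last entry of the tuple identifies $i$, and $\xi$ is a function of $(A,I)$ because $j_i\ne i$. Put $\lambda_i=d_i/4$. Set $\psi_i=1+\lambda_i\xi$ on the tuples built for $i$, and $\psi_i=1$ elsewhere. Condition (3) follows from (2), since $Q(j_i,i)\le0$ on $\mathcal H_i$.

For $Q\in\mathcal U_r$ we have $Q(j_i,i)\ge d_i-2\rho_r\ge d_i/2$. The mean $\mu$ of $\xi$ in this duel is thus at least $d_i/2$, and
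$$1-\mathbb E\Big[\frac1{1+\lambda_i\xi}\Big]=\frac{\lambda_i(\mu-\lambda_i)}{1-\lambda_i^2}\ge\frac{d_i^2}{16}.$$
It follows that $\gamma\ge1/(16N)$ and $b\ge n_r/(32N)-2\ell_r\ge n_r/(64N)$. Also
$$c\le3\rho_r+\frac1N\sum_{i\ne a^\star}\frac{\bar G(a^\star,i)+\bar G(a^\star,j_i)}{2d_i^2}.$$
The price is at most $64Nc$, which gives the claimed bound with $6\rho_r$ in place of $8\rho_r$. The difference covers the selection tolerance $\rho_r$.

**Part (c).** Fix $\delta\in(0,\frac12)$. By Proposition 4.2, $C_m^\star$ is finite. Choose $\nu$ feasible in (1) with objective at most $C_m^\star+\delta$, and let $|\nu|=\sum_A\nu_A$ and $w=\nu/|\nu|$. Constant tuples have $D_A=0$, so $w$ charges a nonconstant tuple. Hence $u:=\mathbb E_{A\sim w}\,g_G(a^\star,A)>0$.

Let $p$ and $q_Q$ be the laws of $(A,I)$ under $(w,G)$ and $(w,Q)$. Fix $i\ne a^\star$. The set $\{q_Q:Q\in\mathcal H_i\}$ is compact and convex because $W$ is affine in $Q$. On it, $\mathrm{KL}(p\|\cdot)$ is lower semicontinuous, at least $1/|\nu|$, and finite at $Q=0$. Let $q^*$ be a minimizer. It is positive on the support of $p$.

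Define $\psi_i^\circ=p/q^*$ on that support and $\psi_i^\circ=0$ elsewhere. The derivative of $\mathrm{KL}(p\|\cdot)$ at $q^*$ in the direction $q_Q-q^*$ equals $1-\mathbb E_{w,Q}[\psi_i^\circ]$, and it is nonnegative by optimality. So $\psi_i=(1-\delta)\psi_i^\circ+\delta$ is positive and satisfies (3). By concavity of the logarithm, $\mathbb E_{w,G}[\log\psi_i]\ge(1-\delta)/|\nu|$.

The sample space is finite and $(1-x^{-\theta})/\theta\to\log x$ as $\theta\to0$. We may therefore fix $\theta\in(0,1]$ with
$$\frac{1-\mathbb E_{w,G}[\psi_i^{-\theta}]}\theta\ge\frac{1-2\delta}{|\nu|}\quad\text{for all }i\ne a^\star.$$
This plan does not depend on $r$. Let $r\to\infty$. Uniformly over estimates with $G\in\mathcal U_r$, we have $c\to u$, $\eta\to0$ and $\gamma\ge(1-2\delta)/|\nu|-o(1)$. Also $\ell_r/n_r\to0$. The plan is thus eventually admissible, with price at most $(C_m^\star+\delta)/(1-2\delta)+o(1)$. Taking $\delta$ small proves the claim. ∎

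## B Proof of Theorem 4.1

Extend the environment beyond round $T$ by repeating $G_T$, so that every estimation stage or block that begins also ends. We use the Azuma–Hoeffding inequality in the following form. A sum of $n$ adapted variables in $[-d,d]$ differs from the sum of their conditional means by more than $x$ with probability at most $2e^{-x^2/(2nd^2)}$.

**Step 1: Good levels.** Let $\bar G_r(i,j)$ be the average of $G_t(i,j)$ over the rounds in which Stage 1 of level $r$ duels this pair, with $\bar G_r(i,i)=0$. Then $\bar G_r\in\mathcal H_{a^\star}$, and $\bar G_r=G$ on a stochastic instance. For a round $t$ of a block, let $u_t=\mathbb E_{A\sim w}\,g_{G_t}(a,A)$.

Call level $r$ *bad* if its Stage 1 is reached and one of the following occurs. Call it *good* otherwise.

- (F1) $\bar G_r\notin\mathcal U_r$.
- (F2) Some block of the level ends with $|X-\sum_tu_t|>n_rc_r$.
- (F3) The instance is stochastic, $G\in\mathcal U_r$, and some block of the level ends with $\log M_i<b_r+\ell_r$ for some $i\ne a$.

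By Azuma–Hoeffding and a union bound, (F1) has probability at most $K^2e^{-\ell_r}$. Clipping only reduces the estimation error.

The increments of $X$ lie in $[-1/\eta,1/\eta]$ and have conditional means $u_t$ by (2). Since $\eta c_r=\rho_r$, a given block causes (F2) with probability at most $2e^{-n_r\rho_r^2/2}\le e^{-\ell_r}$.

On a stochastic instance with $G\in\mathcal U_r$, conditionally on the start of a block,
$$\mathbb E[M_i^{-\theta}]\le\big(1-(1-\eta)\theta\gamma\big)^{n_r}\le e^{-\theta b_r-2\ell_r}.$$
By Markov's inequality and $\theta\le1$, a given block and arm cause (F3) with probability at most $e^{-\ell_r}$.

So level $r$ is bad with probability at most $(K^2+4^rK)e^{-\ell_r}\le K^24^re^{-\ell_r}$. The variable $Z=\sum_r4^rn_r\mathbf 1\{r\text{ is bad}\}$ therefore satisfies
$$\mathbb E[Z]\le\sum_{r\ge1}\ell_rK^{-4}(64e^{-8})^r\le\sum_{r\ge1}r(64e^{-8})^r\le1.\tag{6}$$

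**Step 2: Regret decomposition.** Let $r^\dagger$ be the last level whose Stage 1 begins by round $T$, with $r^\dagger=0$ if there is none. Stage 0 ensures that $n_r\le B_T$ for $1\le r\le r^\dagger$. The meter overshoots its target by at most $\sqrt K$. Hence
$$\sum_{r=1}^{r^\dagger}n_r\le\tfrac43B_T,\qquad B_T\le2n_{r^\dagger+1}.\tag{7}$$

Call a block *inner* if another block of the same level begins after it and by round $T$. Inner blocks pass. At good levels their candidate is $a^\star$, by Lemma 3.3(a). After the latest inner block of a good level, a block begins in a round $t$ with $e^{Y(a^\star)}<t\le T$. Consequently
$$\sum_{\text{inner blocks of good levels}}b_r\le\log T.\tag{8}$$

Charge each round its conditional expected regret given the past and $G_t$, which lies in $[0,\frac12]$. By (2), a round of a block with candidate $a^\star$ is charged $(1-\eta/2)u_t\le u_t$. An inner block of a good level is thus charged at most $X+n_rc_r\le3n_rc_r$. On a stochastic instance, $G\in\mathcal U_r$ gives $u_t\le c_r$, so the charge is at most $n_rc_r$.

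For a level $r\le r^\dagger$, the charges are as follows.

- Stage 1 and the last block begun by round $T$ cost at most $n_r$ together.
- If the level is bad, its inner blocks cost at most $4^rn_r$.
- If it is good and unresolved, it has at most $J_r-1<1/c_r$ inner blocks, costing at most $3n_r$ in total.

The remaining blocks are accounted for by
$$S_T=\sum_{\text{inner blocks of good resolved levels}}\pi_rb_r,$$
where $\pi_rb_r=n_rc_r$. Combining these charges with Lemmas 3.1 and 3.2, (6) and (7),
$$\mathbb E[R_T^{\mathrm C}]\le26\,\mathbb E[B_T]+\chi\,\mathbb E[S_T]+2,\tag{9}$$
with $\chi=3$ in general and $\chi=1$ on stochastic instances.

**Step 3: Parts (i) and (ii).** At a good resolved level, the arm $a'$ from Stage 1 has $\bar G_r(a',i)\ge8\rho_r$ for all $i\ne a'$. Since $\bar G_r\in\mathcal H_{a^\star}$, this forces $a'=a^\star$. Lemma 3.3(b) with $j_i=a^\star$ gives
$$\pi_r\le64\sum_{i\ne a^\star}\frac1{\bar G_r(a^\star,i)}\le\frac{8K}{\rho_r}\le2\sqrt{n_r}.\tag{10}$$
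By (8), $S_T\le2\sqrt{B_T}\log T$. Since $B_T\le2\sqrt{KT}$ and $\log T\le2T^{1/4}$, inequality (9) proves (i).

Under the hypothesis of (ii), $\bar G_r(a^\star,i)\ge\Delta_i$. Then (8) and (10) give $S_T\le64\log T\sum_{i\ne a^\star}1/\Delta_i$. Lemma 3.1 and (9) prove (ii).

**Step 4: The meter on stochastic instances.** Let $r<r^\dagger$ be a good level that selects a plan. Each of its blocks has $X\le\sum_tu_t+n_rc_r\le2n_rc_r$, and (F3) does not occur. So all $J_r$ blocks pass. Level $r+1$ begins by round $T$, which implies $J_rb_r\le\log T$. Hence
$$\kappa_rn_r\le J_rc_rn_r=J_r\pi_rb_r\le\pi_r\log T.\tag{11}$$

Suppose that $r_0\ge1$ and $x\ge0$ are deterministic, and that every good level $r$ with $r_0\le r<r^\dagger$ selects a plan with $\pi_r/\kappa_r\le x$. We claim that
$$\mathbb E[B_T]\le2n_{r_0+1}+72(1+x\log T).\tag{12}$$
If $r^\dagger\le r_0$, then $B_T\le2n_{r_0+1}$ by (7). Otherwise $B_T\le72n_{r^\dagger-1}$. In that case $n_{r^\dagger-1}\le Z$ if level $r^\dagger-1$ is bad, and $n_{r^\dagger-1}\le x\log T$ by (11) if it is good. Together with (6), this proves (12).

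**Step 5: Part (iii).** Assume $C_\rho<\infty$, and let $r_0$ be the first level with $8\rho_{r_0}\le\rho$. Then $n_{r_0+1}=O(K^2\rho^{-2}\log(K/\rho))$. By Lemma 3.3(b), inequality (12) applies with $x=32C_\rho$.

At any good resolved level, Step 3 shows that $8\rho_r\le\Delta_{\min}$. Lemma 3.3(b) and Proposition 4.2 then give $\pi_r\le32C_{\Delta_{\min}}\le64C_0\le64C_\rho$. By (8), $S_T\le64C_\rho\log T$. Substituting into (9) proves (iii).

**Step 6: Part (iv).** Fix $\varepsilon>0$. Choose $r_0$ above the threshold of Lemma 3.3(c), with $10\rho_{r_0}\le\Delta_{\min}$ and $2^{-r_0}(C_m^\star+\varepsilon)\le\varepsilon$. Every good level $r$ with $r_0\le r\le r^\dagger$ is then resolved and has $\pi_r\le C_m^\star+\varepsilon$. So (12) applies with $x=\varepsilon$.

A level $r<r_0$ contributes at most $(J_r-1)n_rc_r\le2^rn_r$ to $S_T$. By (8),
$$S_T\le(C_m^\star+\varepsilon)\log T+\sum_{r<r_0}2^rn_r.$$
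Now (9) with $\chi=1$ gives $\limsup_T\mathbb E[R_T^{\mathrm C}]/\log T\le C_m^\star+(1+26\cdot72)\varepsilon$. Let $\varepsilon\to0$. The algorithm is consistent by (ii), so Theorem 4.5 gives the matching lower limit. ∎

## C Proofs of Lower Bounds

We use the chain rule and data processing for relative entropy, and the following standard inequalities (see Lattimore and Szepesvári, 2020). For laws $\mathbb P,\mathbb Q$ and an event $F$,
$$|\mathbb P(F)-\mathbb Q(F)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2},\qquad \mathbb P(F^c)+\mathbb Q(F)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}.$$
These are the Pinsker and Bretagnolle–Huber inequalities. We also use
$$2(p-q)^2\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)},\qquad \mathrm{kl}(p,q)\ge p\log\frac1q-\log2.$$
If the hidden pair holds arms $x,y$, then $\frac12(G(a,x)+G(a,y))$ has mean $g_G(a,A)$. Expected regret can therefore be computed from the hidden pairs.

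### C.1 Proof of Proposition 4.2

Let $C'$ denote the explicit sum in (4).

**Lower bound.** Take $\nu$ feasible in (1), and put $\mu_{ij}=\sum_A\nu_A\Pr[\text{the hidden pair of }A\text{ holds }\{i,j\}]$. For $i\ne a^\star$, form $Q\in\mathcal H_i$ from $G$ by zeroing the gap of each pair $\{i,j\}$ with $G(j,i)>0$. Revealing the hidden pair can only increase relative entropy, so
$$\sum_{j:G(j,i)>0}\mu_{ij}\,\mathrm{kl}\big(\tfrac12+G(j,i),\tfrac12\big)\ge1.$$
Each pair appears in at most one of these constraints and contributes $\mu_{ij}(\Delta_i+\Delta_j)/2$ to the objective. Hence $C_m^\star\ge C'$. Since $\mathrm{kl}(\frac12+d,\frac12)\le4d^2$, also $C'\ge C_0/8$.

**Upper bound.** Choose opponents $j_i$ with $d_i=G(j_i,i)>0$. Let $\nu$ be the sum over $i\ne a^\star$ of the tuple law of the duel $(j_i,i)$, weighted by $1/\mathrm{kl}(\frac12+\beta d_i,\frac12)$. Under any $Q\in\mathcal H_i$, this duel has $\Pr[\xi=1]\le\frac12$. By data processing, $\nu$ is feasible. Its objective is
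$$\sum_{i\ne a^\star}\frac{\Delta_i+\Delta_{j_i}}{2\,\mathrm{kl}(\frac12+\beta d_i,\frac12)}\le\sum_{i\ne a^\star}\frac{\Delta_i+\Delta_{j_i}}{d_i^2}.$$
Optimizing over the $j_i$ gives $C_m^\star\le C_0$. When $m=2$ we have $\beta=1$, so it also gives $C_2^\star\le C'$.

**Remaining claims.** The choice $j=a^\star$ gives $C_0\le H$, and $C_0\le C_\rho$ is immediate. A minimizing opponent in $C_0$ has $(\Delta_i+\Delta_j)/G(j,i)^2\le1/\Delta_i$, so $G(j,i)\ge\Delta_i\ge\Delta_{\min}$. Using it in $C_{\Delta_{\min}}$ gives $C_{\Delta_{\min}}\le2C_0$. ∎

### C.2 Proof of Theorem 4.5

Pass to a subsequence along which $\mathbb E_G[R_T^{\mathrm C}]/\log T$ converges to its lower limit, which we may assume finite. Let $N_A$ count the plays of $A$, and let $A^\star=(a^\star,\dots,a^\star)$. Every $A\ne A^\star$ costs at least $\Delta_{\min}/m$. So along a further subsequence, $\mathbb E_G[N_A]/\log T\to\nu_A<\infty$ for all $A\ne A^\star$. Put $\nu_{A^\star}=0$. The objective of $\nu$ in (1) equals the lower limit, so it suffices to show that $\nu$ is feasible.

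Fix $i\ne a^\star$. First let $Q$ have all entries in $(-\frac12,\frac12)$ and $Q(i,j)>0$ for all $j\ne i$. For $F=\{N_{A^\star}>T/2\}$, consistency and Markov's inequality give $\mathbb P_G(F^c)+\mathbb P_Q(F)\le T^{-1+o(1)}$. By Bretagnolle–Huber and the chain rule,
$$\sum_A\mathbb E_G[N_A]\,D_A(G,Q)\ge(1-o(1))\log T.$$
All these divergences are finite and $D_{A^\star}=0$. Hence $\varphi(Q):=\sum_A\nu_AD_A(G,Q)\ge1$.

Now take any $Q'\in\mathcal H_i$ and $\delta\in(0,1)$. The matrix $(1-\delta)Q'+\delta Q$ is of the type just treated. By convexity, $1\le(1-\delta)\varphi(Q')+\delta\varphi(Q)$. Letting $\delta\to0$ gives $\varphi(Q')\ge1$. ∎

### C.3 Proof of Theorem 4.6

**Step 1: Instances.** Let $n=\lfloor(K-1)/2\rfloor\ge K/4$ and $\varepsilon=\rho^2/K$. Split the arms into $\{a\}$, a set $\mathcal I$ of size $n$, and a set $\mathcal J$ of size at least $n$. For $z\in\mathcal J^{\mathcal I}$, define
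$$G^z(a,i)=\varepsilon,\qquad G^z(a,j)=\tfrac14,\qquad G^z(z_i,i)=\rho\qquad(i\in\mathcal I,\ j\in\mathcal J).$$
All other pairs are tied. The winner is $a$. Using opponent $z_i$ for $i\in\mathcal I$ and opponent $a$ for $j\in\mathcal J$ shows that $C_\rho\le K/\rho^2$.

For $i\in\mathcal I$, let $F_i$ be the event that all of the following hold:

1. At most $s_1=n/(96\rho^2)$ hidden pairs match $i$ with an arm of $\mathcal J$.
2. At most $s_2=1/(384\varepsilon^2)$ hidden pairs match $i$ with $a$.
3. Arm $a$ fills at least $T$ of the $2T$ places in the hidden pairs.

**Step 2: Change of measure.** Obtain $Q$ from $G^z$ by setting $Q(i,a)=\varepsilon$ and $Q(z_i,i)=0$, keeping skew-symmetry. Then $Q\in\mathcal H_i$, and $Q$ does not depend on $z_i$. Under $Q$, the hidden-pair regret against $i$ is nonnegative, and it is at least $\varepsilon T/2$ on $F_i$. Therefore
$$\mathbb P_Q(F_i)\le\frac{2\Lambda\sqrt{KT}}{\varepsilon T}\le\frac14.$$

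Define a hybrid law $\widetilde{\mathbb P}$. It uses $G^z$ to decide the first $\lfloor s_1\rfloor$ hidden duels of type 1 and the first $\lfloor s_2\rfloor$ of type 2, and uses $Q$ for all other duels. Then $\widetilde{\mathbb P}(F_i)=\mathbb P_{G^z}(F_i)$.

Average over a uniform $z_i$. Under $Q$, the expected number of those first type-1 duels that involve $z_i$ is at most $s_1/n$. For $q\in[\frac14,\frac34]$ we have $\mathrm{kl}(p,q)\le6(p-q)^2$. So the average of $\mathrm{KL}(\mathbb P_Q\|\widetilde{\mathbb P})$ is at most
$$6\rho^2s_1/n+24\varepsilon^2s_2=\tfrac18.$$
By Pinsker's and Jensen's inequalities, the average of $\mathbb P_{G^z}(F_i)$ over $z$ is at most $\frac12$.

**Step 3: Regret.** Work under $G^z$. If condition 3 fails, the hidden-pair regret is at least $\varepsilon T/2\ge n^2/(768\rho^2)$. Otherwise, each $i$ for which $F_i$ fails contributes at least $\min\{s_1/8,\ s_2\varepsilon/2\}=n/(768\rho^2)$, and these contributions come from disjoint sets of rounds. In both cases the hidden-pair regret is at least
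$$\frac n{768\rho^2}\sum_{i\in\mathcal I}\mathbf 1\{F_i^c\}.$$
Its expectation, averaged over $z$, is at least $n^2/(1536\rho^2)$. Some $z$ attains this average. ∎

### C.4 Proof of Theorem 4.7

Let $v_t$ be the fraction of positions of $A_t$ that do not hold $a^\star$, and let $F=\{\sum_{t\le T}v_t\le\sigma\}$. Since $R_T^{\mathrm C}\ge\Delta_{\min}\sum_tv_t$, the claim holds if $\mathbb P_G(F)\le\frac12$. Assume from now on that $\mathbb P_G(F)>\frac12$.

**Step 1: An adaptive alternative.** Fix $i\ne a^\star$ and let $\varepsilon=\Delta_{\min}/2\le\frac14$. Let $Q$ agree with $G$ except that $Q(i,a^\star)=-Q(a^\star,i)=\varepsilon$. Consider the environment that uses $Q$ in round $t$ if $\sum_{s<t}v_s\le\sigma$, and the zero gap matrix otherwise.

A round that uses $Q$ has $g_Q(i,A_t)\ge\varepsilon(1-v_t)-v_t/2\ge\varepsilon-v_t$. The $v_t$ of these rounds sum to at most $\sigma+1$, and on $F$ every round uses $Q$. Hence
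$$R_T(i)\ge\varepsilon T\,\mathbf 1_F-\sigma-1.$$
The event $F$ has the same probability in this environment as under the constant matrix $Q$. The hypothesis therefore gives $\mathbb P_Q(F)\le3\sigma/(\varepsilon T)=6\sigma/(\Delta_{\min}T)$.

**Step 2: Change of measure.** Let $\mu_i$ be the expected number of hidden pairs holding $\{a^\star,i\}$ under $G$. Reveal the hidden pairs and apply the chain rule and data processing:
$$\mu_i\,\mathrm{kl}\big(\tfrac12+\Delta_i,\tfrac12-\varepsilon\big)\ge\mathrm{kl}\big(\mathbb P_G(F),\mathbb P_Q(F)\big)\ge\frac12\log\frac{\Delta_{\min}T}{24\sigma}.$$
The divergence on the left is at most $\frac{16}3(\Delta_i+\varepsilon)^2\le12\Delta_i^2$. Summing over the arms,
$$\mathbb E[R_T^{\mathrm C}]\ge\sum_{i\ne a^\star}\frac{\mu_i\Delta_i}2\ge\frac H{48}\log\frac{\Delta_{\min}T}{24\sigma}.\qquad∎$$
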